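# Nonparametric estimation of conditional distributions without a dominating measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a conditional distribution in integrated total variation when no dominating measure is known. The distribution may have atoms and singular components whose unknown supports move with the covariate. We construct a single estimate that is strongly consistent whenever $Y=g(X,Z)$, where $g$ is an unknown semialgebraic map, the unobserved $Z$ has a conditional density, and $X$ is arbitrary. The result extends to countable mixtures and to subanalytic parametric families. For bounded $(X,Z)$ with a Lipschitz conditional density, the estimate achieves the optimal rate $n^{-1/(d+k+2)}$, where $d$ is the dimension of $X$ and $k$ is the dimension of the unknown conditional support. Three counterexamples show the role of the assumptions.

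*Key words and phrases:* conditional distribution, minimum distance estimate, o-minimality, rate of convergence, singular distribution, total variation, universal consistency.

## 1 Introduction

How well a distribution can be recovered from a sample depends on the class of sets on which the estimate has to be accurate. For intervals the empirical distribution suffices. Accuracy on all Borel sets at once means convergence in total variation, and by Devroye and Györfi (1990) no estimate achieves this for every distribution. Barron et al. (1992) achieved it for all distributions whose nonatomic part has a density with respect to a known measure.

We are interested in the corresponding regression problem. Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R^{d'}$. Write $\mu$ for the distribution of $X$, $P(B|x)=\mathbf P\{Y\in B|X=x\}$, and $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$. For conditional distributions $Q$ and $Q'$ put

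$$\Delta(Q,Q')=\int\sup_B|Q(B|x)-Q'(B|x)|\,\mu(dx).$$

The goal is an estimate $\hat P_n$ with

$$\Delta(\hat P_n,P)\to0\quad a.s.\tag{1}$$

Such an estimate gives prediction sets of any shape, including lower-dimensional ones: if $\hat P_n(C_n(x)|x)\ge1-\alpha$ for all $x$, then $\mathbf P\{Y\in C_n(X)|\mathcal D_n\}\ge1-\alpha-\Delta(\hat P_n,P)$.

Györfi and Kohler (2005) obtained (1) with partitioning estimates when $Y$ takes values in $\mathbb N_0$ and when $Y$ has a conditional Lebesgue density (their Theorems 1 and 4). Under Lipschitz conditions they obtained the rate $n^{-1/(d+d'+2)}$ (their Theorem 5). Li et al. (2022) found minimax and adaptive rates under more general smoothness conditions. Other reference measures are treated by Sart (2017), Baraud and Birgé (2018) and Angelim and Leite (2026). All these results assume that one known measure dominates every $P(\cdot|x)$.

This assumption fails in simple cases. The censored response $Y=\max\{Z,\theta^TX\}$ has an atom at the unknown point $\theta^Tx$. If $Y$ is the output of a neural network fed with $X$ and noise, then $P(\cdot|x)$ may live on an unknown surface that depends on $x$. An arbitrarily small error in that surface can give the largest possible total variation error.

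For this reason singular distributions are usually estimated in Wasserstein-type distances (Tang and Yang (2023), Park et al. (2026)). The closest result in total variation that we know is due to Jalal et al. (2023). They treat a one-layer ReLU network with Gaussian noise, and deeper networks when the hidden layers are observed. That an algebraic support can be identified exactly from a finite sample was shown by Pauwels et al. (2021).

In this paper we prove (1) for a nonparametric, undominated class. It contains both cases of Györfi and Kohler, the censored model, and ReLU networks of any architecture with any noise density. As far as we know, the result is new even without covariates. We also show that $d'$ in their rate can be replaced by the dimension of the conditional support. Not knowing the support costs nothing in the rate, not even a logarithmic factor.

We use the minimum distance method of Yatracos (1985), see also Devroye and Lugosi (2001). The use of o-minimality to bound Vapnik–Chervonenkis dimensions of networks goes back to Macintyre and Sontag (1993). The new steps are a small class of test sets for undominated mixtures (Lemma 1) and an entropy bound that depends on the dimension of the support rather than that of the noise (Lemma 4).

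Section 2 contains the estimate and its properties, Section 3 the lower bounds, and Section 4 the proofs.

## 2 The estimation of singular conditional distributions

A *restricted analytic function* is the restriction to a compact box of a function that is real analytic near the box, extended by zero. A set is (globally) *subanalytic* if it can be described by a finite formula built from polynomials, restricted analytic functions, $=$, $<$, logical connectives and quantifiers over the reals. It is *semialgebraic* if polynomials suffice. A map has one of these properties if its graph has. The dimension of such a set is the largest dimension of a submanifold contained in it.

A *generator* is a subanalytic map

$$G:\mathbb R^p\times\mathbb R^d\times[0,1]^q\to\mathbb R^{d'},$$

where $p,q\ge1$ depend on $G$. It need not be continuous. For a parameter $\theta\in\mathbb R^p$ and a function $g\ge0$ put

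$$Q_{G,\theta,g}(B|x)=\int_{[0,1]^q}I_{\{G(\theta,x,z)\in B\}}\,g(x,z)\,dz.$$

If $g(x,z)=f(z|x)$ is the conditional density of $Z$, this is the conditional distribution of $G(\theta,X,Z)$.

We fix a countable collection $\mathcal G$ of generators. The main example consists of the semialgebraic generators described by formulas with integer coefficients. Every semialgebraic map of $(x,z)$ equals $G(\theta,\cdot,\cdot)$ for one of these, with $\theta$ the list of its real coefficients. This includes all ReLU networks with arbitrary real weights. One may add the networks with a given analytic activation function whose argument is clipped at an integer level.

The *mixture* of $G_1,\dots,G_J\in\mathcal G$ (repetitions allowed) is the following generator. Its parameter is $(\theta_1,\dots,\theta_J)$ and its noise variable is $(z_0,z)\in[0,1]^{1+\max_jq_j}$. It equals $G_j(\theta_j,x,z^{(1)},\dots,z^{(q_j)})$ when $z_0$ lies in the $j$th of $J$ equal subintervals of $[0,1]$. Let $\mathcal G^*$ be the countable collection consisting of $\mathcal G$ and all these mixtures.

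Divide $[0,1]^q$ into $m^q$ equal cubes $K$. A *step function of order $m$* is a finite combination, with nonnegative rational coefficients, of indicators of sets $A\times K$, where $A\subset\mathbb R^d$ is a box with rational vertices. For such a function $g$, the conditional density

$$g^*(z|x)=g(x,z)\Big/\int g(x,u)\,du$$

is called a *histogram*. We put $g^*(\cdot|x)=1$ if the denominator vanishes. A *model* is a pair $M=(G,f)$ of a generator $G\in\mathcal G^*$ and a histogram $f$ on its noise cube. Its order is the least $m$ for which $f$ arises in this way. There are countably many models, so we can fix finite numbers $L(M)$ with

$$\sum_Me^{-L(M)}\le1.\tag{2}$$

Now let $n\ge2$. A *candidate* is a pair $a=(M,\theta)$, where $M=(G,f)$ has order at most $n$, $L(M)\le n$, and $\theta\in\mathbb R^p$. Write $Q_a=Q_{G,\theta,f}$. By (2), only finitely many models occur. If none occurs, the estimate is arbitrary.

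Lemma 1 below provides constants $V(G)$ and, for any two candidates, a set $A_{a,b}\subset\mathbb R^d\times\mathbb R^{d'}$ on which $Q_a-Q_b$ is almost maximal. Given the data, draw independent variables $Z_i^M$ with densities $f(\cdot|X_i)$, and put

$$T_n(a,b)=\frac1n\sum_{i=1}^n\Big(I_{A_{a,b}}\big(X_i,G(\theta,X_i,Z_i^M)\big)-I_{A_{a,b}}(X_i,Y_i)\Big),$$

$$\operatorname{pen}(a)=12\sqrt{\frac{L(M)+V(G)\log n}{n}}.$$

Let $\hat a$ minimize

$$\operatorname{crit}(a)=\sup_b\big(T_n(a,b)-\operatorname{pen}(b)\big)+\operatorname{pen}(a).$$

The estimate is obtained by averaging over the auxiliary variables:

$$\hat P_n(B|x)=\mathbf E\{Q_{\hat a}(B|x)\,|\,\mathcal D_n\}.$$

Our first result needs no assumption on the distribution.

**Theorem 1** *For every distribution of $(X,Y)$ and every $n\ge2$, with probability at least $1-n^{-3}$,*

$$\Delta(\hat P_n,P)\le\inf\left\{3\Delta(Q_{G,\theta,f},P)+50\sqrt{\frac{L(M)+V(G)\log n}{n}}\right\}.$$

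*The infimum is over all models $M=(G,f)$ of order at most $n$ and all $\theta$.*

It leads to the following consistency result, in which the dominating measure is unknown and may depend on $x$.

**Theorem 2** *Assume that there are $G_1,G_2,\ldots\in\mathcal G$ and parameters $\theta_1,\theta_2,\dots$ such that*

$$P(\cdot|x)\ll\sum_{j=1}^\infty2^{-j}Q_{G_j,\theta_j,1}(\cdot|x)\quad\text{for $\mu$-almost all }x.\tag{3}$$

*Then $\Delta(\hat P_n,P)\to0$ a.s.*

**Remark 1.** The single generator $G((u,t),x,z)=u+tz$, with $u\in\mathbb R^{d'}$ and $t\in\mathbb R$, already covers both cases of Györfi and Kohler (2005). The choice $t=0$ gives atoms at unknown positions, and $t=1$ gives densities. For the semialgebraic collection, (3) holds whenever $Y=g(X,Z)$ with $g$ semialgebraic and $Z$ having any conditional density on some $\mathbb R^q$. To see this, use the maps $g(x,z+j)$, $j\in\mathbb Z^q$.

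We turn to the rate of convergence.

**Theorem 3** *The numbers $L(M)$ can be chosen, depending only on $\mathcal G$, so that the following holds for all $G\in\mathcal G$ and all integers $C\ge1$. Let $X\in[-C,C]^d$ a.s. and $Y=G(\theta,X,Z)$, where $Z$ has the conditional density $f$ on $[0,1]^q$.*

**a)** *Assume that for all $x,x'$ in the support of $\mu$ and all $z,z'\in[0,1]^q$,*

$$|f(z|x)-f(z'|x)|\le C_1(x)\|z-z'\|,\qquad\int|f(u|x)-f(u|x')|\,du\le C\|x-x'\|,$$

*where $\int C_1\,d\mu\le C$. Then*

$$\mathbf E\,\Delta(\hat P_n,P)\le c_1\,n^{-\frac1{d+q+2}}.$$

**b)** *Let $1\le k\le q$. Assume that $f$ is Lipschitz with constant $C$ on $\operatorname{supp}(\mu)\times[0,1]^q$, and that $G(\theta,x,[0,1]^q)$ has dimension at most $k$ for all $x\in[-C,C]^d$. Then*

$$\mathbf E\,\Delta(\hat P_n,P)\le c_2\,n^{-\frac1{d+k+2}}.$$

*The constants $c_1,c_2$ depend only on $\mathcal G$, $G$ and $C$.*

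**Remark 2.** For the generator of Remark 1, part a) gives the rate of Theorem 5 of Györfi and Kohler (2005), with their Lipschitz conditions imposed on a cube containing the support of $Y$. In part b) one may always take $k=\min\{q,d'\}$, and a smaller $k$ if the noise passes through a narrower layer of a network. No injectivity, rank or curvature condition is imposed, and the bounds are uniform over $\theta\in\mathbb R^p$. The estimate uses none of $G$, $\theta$, $k$, $C$ and $\mu$.

**Remark 3.** The results concern statistical accuracy only. The constants $V(G)$ are not explicit, and we do not claim that the estimate can be computed efficiently.

## 3 The limits of estimation in total variation

The rate in Theorem 3 b) cannot be improved for any generator that has rank $k$ at a smooth point, even if $\theta$ and $\mu$ are known.

**Theorem 4** *Let $G(\theta,\cdot,\cdot)$ be twice continuously differentiable near a point of $(-C,C)^d\times(0,1)^q$ at which its derivative with respect to $z$ has rank $k\ge1$. Then there are a distribution $\mu$ on $[-C,C]^d$ and $c_3>0$ such that every estimate $\tilde P_n$ satisfies*

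$$\sup_f\mathbf E\,\Delta(\tilde P_n,Q_{G,\theta,f})\ge c_3\,n^{-\frac1{d+k+2}}.$$

*The supremum is over the conditional densities that are Lipschitz with constant $C$.*

Theorem 2 uses countably many finite-dimensional families, their subanalyticity, and absolutely continuous noise. None of these three ingredients can be dropped.

**Theorem 5** *Let $d=d'=1$, and consider any one of the following classes.*

**a)** *$X$ is uniform on $[0,1]$ and $Y=\sum_{j\ge0}\tau_jX^j/j!$, with unknown $\tau_j\in[0,1]$.*

**b)** *$Y=g(\theta,X)$ with unknown $\theta\in[0,1]$, for a certain known $g\in C^\infty(\mathbb R^2)$ and a known $\mu$.*

**c)** *$Y=\theta+Z$ with unknown $\theta\in[0,1]$, where $Z$ is independent of $X$ and has a certain known singular distribution.*

*For every sequence of estimates $\tilde P_n$, the class contains a distribution for which $\Delta(\tilde P_n,P)=1$ a.s. for all $n$.*

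In particular, by part a) it is not enough that each $P(\cdot|x)$ is discrete.

## 4 Proofs

Call a set or map *definable* if it is described by a formula as in Section 2 in which the exponential function on $\mathbb R$ is also allowed. Upper limits, suprema and infima of definable functions are definable, because they can be expressed with quantifiers. We write $W_\theta$ for the section of a set $W$ at $\theta$. The *trace* of a set on $R$ is its intersection with $R$. Lebesgue measure is denoted by $\lambda$, and closed balls by $B_r(y)$. We use the following published results.

**(F1)** The definable sets form an o-minimal structure (van den Dries and Miller (1994)). This has the following consequences (van den Dries (1998), Chapters 3, 4 and 6).

- Definable sets are Borel sets, and a definable family of nonempty sets has a definable selection.
- The members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of points and intervals.
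- A definable set whose sections over $\mathbb R^d$ have dimension at most $k$ has dimension at most $d+k$.
- For definable $S\subset\mathbb R^p\times\mathbb R^l$ and $D\ge1$, there are finitely many definable maps $\varphi_i$ such that $S_\theta\subset\bigcup_i\varphi_i(\theta,\mathbb R^D)$ whenever $\dim S_\theta\le D$. (Decompose $S$ into cells and invert the coordinate projections that are injective on their sections.)

**(F2)** If $W\subset\mathbb R^p\times\mathbb R^e$ is definable, then the sets $W_\theta$, $\theta\in\mathbb R^p$, have at most $c_Wr^p$ traces on any $r\ge1$ points (Johnson and Laskowski (2010); Aschenbrenner et al. (2016), Theorem 1.1).

**(F3)** If $W\subset\mathbb R^l\times[0,1]^q$ is subanalytic, then $t\mapsto\lambda(W_t)$ is a polynomial in subanalytic functions and their logarithms, and hence definable (Comte et al. (2000)).

**(F4)** For finite Borel measures $\kappa'\ll\kappa$ on a Euclidean space, $\kappa'(B_r(y))/\kappa(B_r(y))\to(d\kappa'/d\kappa)(y)$ as $r\downarrow0$, for $\kappa$-almost all $y$ (Mattila (1995), Theorem 2.12).

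**(F5)** If a class of sets has at most $s$ traces on any $n$ points, then the empirical measure of $n$ independent observations from $\nu$ satisfies $\mathbf P\{\sup_A|\nu_n(A)-\nu(A)|>\epsilon\}\le8se^{-n\epsilon^2/32}$ (Devroye et al. (1996), Theorem 12.5). Our classes consist of sections of Borel sets, so the suprema are universally measurable.

**(F6)** Let $D\ge2$, and let a class of sets have at most $cr^D$ traces on any $r$ points, for all $r\geq1$. For every nonatomic probability measure $\rho$ and $0<\epsilon\le1$, the class contains an $\epsilon$-net of size at most $c'\epsilon^{-D}$ for the distance $\rho(H\triangle H')$, where $c'$ depends only on $c$ and $D$. This is the packing lemma (Haussler (1995); Matoušek (1999), Lemma 5.14). It is stated there for finite ground sets, and passes to $\rho$ by applying the law of large numbers to a finite separated subclass.

We write $\|\cdot\|$ also for the variation norm of a signed measure. For a step function $g$ we have $\int|g^*-g|\,dz=|1-\int g\,dz|\le\|Q_{G,\theta,g}(\cdot|x)-P(\cdot|x)\|$. So normalization at most doubles this norm. Since $\Delta$ is the integral of half the variation norm,

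$$\Delta(Q_{G,\theta,g^*},P)\le\int\|Q_{G,\theta,g}(\cdot|x)-P(\cdot|x)\|\,\mu(dx).\tag{4}$$

Moreover, for any integrable $g,g'\ge0$,

$$\|Q_{G,\theta,g}(\cdot|x)-Q_{G,\theta,g'}(\cdot|x)\|\le\int|g(x,z)-g'(x,z)|\,dz.\tag{5}$$

### 4.1 Proof of Theorem 1

We first construct the test sets.

**Lemma 1** *There are constants $V(G)\ge4$, $G\in\mathcal G^*$, with the following property. Let $n\ge2$, and let $M=(G,f)$ and $M'=(G',f')$ have order at most $n$. Then there are sets $A_{a,b}$, for $a=(M,\theta)$ and $b=(M',\theta')$, such that:*

(i) *The relation $(x,y)\in A_{a,b}$ is definable in $(\theta,\theta',x,y)$.*

(ii) *For every $x$, the section $A$ of $A_{a,b}$ at $x$ satisfies*
$$Q_a(A|x)-Q_b(A|x)\ge\sup_B|Q_a(B|x)-Q_b(B|x)|-1/n.$$

(iii) *As $(\theta,\theta')$ varies, the sets $A_{a,b}$ have at most $n^{V(G)+V(G')-8}$ traces on any $n$ points. So do the sets $\{(x,z):(x,G(\theta,x,z))\in A_{a,b}\}$.*

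**Proof.** Fix $x$. Consider the uniform distributions on the cubes of $M$, mapped by $G(\theta,x,\cdot)$, and those on the cubes of $M'$, mapped by $G'(\theta',x,\cdot)$. Call the resulting probability measures $\kappa_1,\dots,\kappa_N$, so that $N\le n^q+n^{q'}$. Then

$$Q_a(\cdot|x)-Q_b(\cdot|x)=\sum_{i=1}^Nv_i(x)\kappa_i,\qquad\sum_{i=1}^N|v_i(x)|=2,$$

where the definable functions $v_i$ do not depend on $(\theta,\theta')$.

Put $s=2Nn$. For $1\le i,j\le N$ and $0\le l\le s$, let $\beta(i,j,l)$ be the statement

$$\kappa_i(B_r(y))\ge\frac ls\,\kappa_j(B_r(y))\quad\text{for all sufficiently small }r>0.$$

By (F3), the function

$$u_G(\theta,x,y,r,K)=\lambda\{z\in K:\|G(\theta,x,z)-y\|\le r\}$$

is definable, where a cube $K$ is represented by its vertices. By (F1), therefore, at least one of $\beta(i,j,s)$ and $\beta(j,i,s)$ is true. This relation is also transitive, so there is a smallest $j=j(x,y)$ such that $\beta(j,i,s)$ holds for all $i$. Let $l_i(x,y)$ be the largest $l$ for which $\beta(i,j,l)$ holds, and define

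$$A_{a,b}=\Big\{(x,y):\sum_{i=1}^Nv_i(x)\,l_i(x,y)>0\Big\}.$$

This is a finite combination of definable conditions, which proves (i).

For (ii) let $\kappa=\sum_i\kappa_i$ and $h_i=d\kappa_i/d\kappa$. By (F4), for $\kappa$-almost all $y$ we have $h_j=\max_ih_i\in(0,1]$ and $|h_i-h_jl_i/s|\le1/s$, where $j=j(x,y)$. Hence

$$h=\sum_iv_ih_i\quad\text{and}\quad\tilde h=h_j\sum_iv_il_i/s$$

differ by at most $2/s$, and $A=\{\tilde h>0\}$ up to a $\kappa$-null set. On the symmetric difference of $\{h>0\}$ and $\{\tilde h>0\}$ we have $|h|\le|h-\tilde h|$. Thus

$$\int h_+\,d\kappa-\int_Ah\,d\kappa\le\frac{2N}s=\frac1n,$$

which is (ii).

For (iii) fix $n$ points. The trace of $A_{a,b}$ on them is determined by the truth values of at most $nN^2(s+1)$ statements. Each has the form

$$u_G(\theta,x,y,r,K)\ge t\,u_{G'}(\theta',x,y,r,K')\quad\text{for all sufficiently small }r,$$

or one of the three other forms obtained by choosing $(G,\theta)$ or $(G',\theta')$ on each side. These are four definable relations between $(\theta,\theta')$ and $(x,y,K,K',t)$, and they depend only on $G$ and $G'$. By (F2), the number of patterns of truth values is at most

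$$c_{G,G'}\big(nN^2(s+1)\big)^{4(p+p')}\le n^{v(G,G')}$$

for some $v(G,G')\ge0$ and all $n\ge2$. Substituting $y=G(\theta,x,z)$ preserves definability. After enlarging $v(G,G')$, the same bound therefore holds for the second class.

Finally, enumerate $\mathcal G^*$ as $G^1,G^2,\dots$ and put $V(G^j)=4+\max_{i,i'\le j}v(G^i,G^{i'})$. □

**Proof of Theorem 1.** The criterion takes finitely many values, so its minimum is attained. By Lemma 1 (i) and (F1), we can choose $\hat a$ as a definable, hence measurable, function of the data and the auxiliary variables.

Let $T(a,b)=\mathbf ET_n(a,b)$. By Lemma 1 (ii),

$$\Delta(Q_a,Q_b)-\Delta(Q_b,P)-\frac1n\le T(a,b)\le\Delta(Q_a,P).\tag{6}$$

For a pair of models, apply (F5) to both classes in Lemma 1 (iii), with

$$\epsilon^2=\frac{32}{n}\big(L(M)+L(M')+(V(G)+V(G'))\log n\big).$$

Then $2\epsilon\le\operatorname{pen}(a)+\operatorname{pen}(b)$, and the exceptional probability is at most $16n^{-8}e^{-L(M)-L(M')}$. By (2), outside an event $E$ of probability at most $n^{-4}$,

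$$|T_n(a,b)-T(a,b)|\le\operatorname{pen}(a)+\operatorname{pen}(b)\quad\text{for all candidates }a,b.$$

Outside $E$, every candidate $b$ therefore satisfies $\operatorname{crit}(b)\le\Delta(Q_b,P)+2\operatorname{pen}(b)$. Consequently

$$T(\hat a,b)\le\operatorname{crit}(\hat a)+2\operatorname{pen}(b)\le\Delta(Q_b,P)+4\operatorname{pen}(b).$$

Now (6) and the triangle inequality give

$$\Delta(Q_{\hat a},P)\le3\Delta(Q_b,P)+4\operatorname{pen}(b)+1/n.$$

Since $\Delta(\cdot,P)$ is convex and bounded by one,

$$\Delta(\hat P_n,P)\le\inf_b\{3\Delta(Q_b,P)+4\operatorname{pen}(b)\}+1/n+\mathbf P\{E|\mathcal D_n\}.$$

By Markov's inequality, the last term is at most $1/n$ with probability at least $1-n^{-3}$. Also $2/n\le\operatorname{pen}(b)/6$. This proves the bound for the models with $L(M)\le n$. For the other models it is trivial. □

### 4.2 Proof of Theorem 2

Write $Q_j=Q_{G_j,\theta_j,1}$. By (3), the distribution of $(X,Y)$ has a density $h(x,y)$ with respect to $\sum_j2^{-j}Q_j(dy|x)\mu(dx)$.

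Fix $\epsilon>0$. Let $G$ be the mixture of $G_1,\dots,G_J$ and let $\theta=(\theta_1,\dots,\theta_J)$. For $z_0$ in the $j$th subinterval put

$$g_0(x,z_0,z)=J\,2^{-j}\,h\big(x,G(\theta,x,z_0,z)\big).$$

Then

$$Q_{G,\theta,g_0}(dy|x)=h(x,y)\sum_{j\le J}2^{-j}Q_j(dy|x).$$

By monotone convergence, $\int\|Q_{G,\theta,g_0}(\cdot|x)-P(\cdot|x)\|\,\mu(dx)\le\epsilon$ if $J$ is large.

Step functions are dense among the nonnegative functions in $L_1(\mu\times\lambda)$. Choose one, $g$, within $\epsilon$ of $g_0$. By (4) and (5), $\Delta(Q_{G,\theta,g^*},P)\le2\epsilon$. Theorem 1, applied with the fixed model $(G,g^*)$, and the Borel–Cantelli lemma give

$$\limsup_{n\to\infty}\Delta(\hat P_n,P)\le6\epsilon\quad a.s.$$

Let $\epsilon$ tend to zero along a sequence. □

### 4.3 Proof of Theorem 3

We need small sets of histograms that work for all $\theta$ and $\mu$ simultaneously. In Lemmas 2 and 4, $c$ denotes constants that depend only on $G$ and $C$ and may change from line to line.

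**Lemma 2** *For every $m\ge1$ there is a set $\mathcal F_m$ of at most $\exp(cm^{d+q})$ histograms of order at most $m$ such that, under the assumptions of Theorem 3 a),*

$$\min_{f'\in\mathcal F_m}\Delta(Q_{G,\theta,f'},P)\le c/m.$$

**Proof.** Partition $[-C,C]^d$ into $m^d$ equal cubes $A_i$, numbered so that consecutive cubes are adjacent. If $\mu(A_i)>0$, choose $x_i\in A_i\cap\operatorname{supp}(\mu)$ with $C_1(x_i)\mu(A_i)\le\int_{A_i}C_1\,d\mu$. Otherwise let $x_i$ be the point chosen for the last preceding cube of positive measure, or for the first cube of positive measure if none precedes.

If $i<i'$ index two successive cubes of positive measure, then $\|x_i-x_{i'}\|\le c(i'-i)/m$. Hence $\sum_i\|x_{i+1}-x_i\|\le cm^{d-1}$.

For each of the $m^q$ cubes $K$ put

$$s_{i,K}=\Big\lfloor m^{q+1}\int_Kf(z|x_i)\,dz\Big\rfloor,$$

and let $g=s_{i,K}/m$ on $A_i\times K$. Replacing $x$ by $x_i$, averaging over $K$ and rounding give

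$$\iint|g-f|\,dz\,\mu(dx)\le\frac cm+\frac{\sqrt q}m\sum_iC_1(x_i)\mu(A_i)+\frac1m\le\frac cm.$$

By (4) and (5), $g^*$ has the required accuracy.

It remains to count the possible $g$. The numbers $s_{1,K}$ and $s_{i+1,K}-s_{i,K}$ determine $g$. They form an integer vector of length $N=m^{d+q}$ whose $\ell_1$ norm is at most

$$m^{q+1}+N+Cm^{q+1}\sum_i\|x_{i+1}-x_i\|\le cN.$$

There are at most $e^{cN}\big(\sum_{j\in\mathbb Z}e^{-|j|}\big)^N\le e^{(c+1)N}$ such vectors. □

The next lemma is a form of the quantitative cylindrical decomposition of Basu (2010). We include its short proof.

**Lemma 3** *Let $W\subset\mathbb R^p\times\mathbb R^l\times\mathbb R^e$ be definable. There is a constant $\gamma$ such that, for every finite $R\subset\mathbb R^e$ with $|R|\ge2$, the collection*

$$\tau(\theta)=\{W_{\theta,w}\cap R:w\in\mathbb R^l\}$$

*takes at most $|R|^\gamma$ values as $\theta$ varies.*

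**Proof.** We use induction on $l$. For $l=0$ the claim follows from (F2).

Let $l\ge1$, write $w=(w',t)$, and put $E_b=\{t\in\mathbb R:(\theta,w',t,b)\in W\}$. The boundary points of $E_b$ and $E_{b'}$ cut the line into points and open intervals. List these pieces from left to right, and record for each whether it lies in $E_b$ and whether it lies in $E_{b'}$. By (F1) there is a fixed finite number $J$ of possible records. The relation "the record of $(b,b')$ is the $i$th one" defines a definable set $W'$ of points $(\theta,w',(b,b',i))$.

The records of all pairs from $R$ determine the order of all the boundary points and the membership of all the resulting pieces. Hence the trace of $W'_{\theta,w'}$ on $R'=R^2\times\{1,\dots,J\}$ determines $\{W_{\theta,w',t}\cap R:t\in\mathbb R\}$. It follows that $\{W'_{\theta,w'}\cap R':w'\in\mathbb R^{l-1}\}$ determines $\tau(\theta)$. Apply the induction hypothesis to $W'$ and $R'$. □

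**Lemma 4** *For all $1\le k\le q$ and $m\ge1$ there is a set $\mathcal F_m$ of at most $\exp(cm^{d+k})$ histograms of order at most $m$ such that, under the assumptions of Theorem 3 b),*

$$\min_{f'\in\mathcal F_m}\Delta(Q_{G,\theta,f'},P)\le c/m.$$

**Proof.** Put $D=d+k$, and let $\Theta$ be the set of parameters that satisfy the dimension assumption. By (F1), for $\theta\in\Theta$ the set

$$S_\theta=\{(x,G(\theta,x,z)):x\in[-C,C]^d,\ z\in[0,1]^q\}$$

has dimension at most $D$.

Let $\mathcal L$ be the class of functions from $[-C,C]^d\times[0,1]^q$ to $[0,1+C\sqrt q]$ that are Lipschitz with constant $C$. By Lipschitz extension and truncation we may assume $f\in\mathcal L$.

*Step 1: a definable randomized inverse of $G$.* Let $U$ be uniform on $[0,1]^q$. For $j=1,\dots,q$ put $\Gamma_j=(G(\theta,x,U),U^{(1)},\dots,U^{(j-1)})$ and

$$F_j(t|\theta,x,v)=\limsup_{r\downarrow0}\frac{\mathbf P\{U^{(j)}\le t,\ \|\Gamma_j-v\|\le r\}}{\mathbf P\{\|\Gamma_j-v\|\le r\}},$$

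where $0/0=1$. By (F3), $F_j$ is definable in all its arguments. It is nondecreasing in $t$ and equals one at $t=1$. Fix $(\theta,x)$. By (F4), for almost all $v$ with respect to the distribution of $\Gamma_j$, the function $F_j$ agrees at all rational $t$ with the conditional distribution function of $U^{(j)}$ given $\Gamma_j=v$. For these $v$ the two functions have the same quantiles.

Following Rosenblatt (1952), define recursively, for $u\in[0,1]^q$,

$$\xi_j(\theta,x,y,u)=\inf\big\{t\in[0,1]:F_j\big(t\,|\,\theta,x,(y,\xi_1,\dots,\xi_{j-1})\big)\ge u^{(j)}\big\}.$$

Let $Y_0$ have distribution $Q_{G,\theta,1}(\cdot|x)$, and let $U'$ be uniform on $[0,1]^q$ and independent of $Y_0$. By induction on $j$, the vector $(Y_0,\xi(\theta,x,Y_0,U'))$ has the same distribution as $(G(\theta,x,U),U)$.

For $w=(x,y)$ write $\Xi_{\theta,w}(u)=(x,\xi(\theta,x,y,u))$. This map is definable in $(\theta,w,u)$. For $g\in\mathcal L$ and $x\in[-C,C]^d$ we obtain

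$$Q_{G,\theta,g}(dy|x)=\bar g(\theta,w)\,Q_{G,\theta,1}(dy|x),\qquad\text{where}\quad\bar g(\theta,w)=\int g(\Xi_{\theta,w}(u))\,du.\tag{7}$$

*Step 2: a metric on the supports.* Let $\rho$ be the uniform distribution on $\Omega=\{1,\dots,d+q\}\times[0,1]^q\times[-C,C]$. For $w\in S_\theta$ put

$$H_{\theta,w}=\{(j,u,t)\in\Omega:t\le\Xi^{(j)}_{\theta,w}(u)\},$$

and put $H_{\theta,w}=\emptyset$ otherwise. This family is definable. For $g\in\mathcal L$, $w\in S_\theta$ and $w'\in S_{\theta'}$,

$$|\bar g(\theta,w)-\bar g(\theta',w')|\le C\int\|\Xi_{\theta,w}-\Xi_{\theta',w'}\|_1\,du=2C^2(d+q)\,\rho(H_{\theta,w}\triangle H_{\theta',w'}).\tag{8}$$

Take the maps $\varphi_i$ of (F1) for the family $S_\theta$. Apply (F2) to the relations $\omega\in H_{\theta,\varphi_i(\theta,v)}$, regarding $v\in\mathbb R^D$ as the parameter and $(\theta,\omega)$ as the point. For each $\theta\in\Theta$, the class $\{H_{\theta,w}:w\in S_\theta\}$ then has at most $cr^D$ traces on $r$ points, with $c$ independent of $\theta$. By (F6), $S_\theta$ has $\epsilon$-nets of size at most $c\epsilon^{-D}$ for the distance $\rho(H_{\theta,w}\triangle H_{\theta,w'})$.

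*Step 3: a fixed parameter.* Fix $\theta\in\Theta$. We use the classical multiscale coding of Lipschitz functions. For $i=0,\dots,\lceil\log_2m\rceil$ take a $2^{-i}$-net from Step 2, and record $\lfloor2^i\bar g(\theta,w)\rfloor$ at each of its points $w$.

At level zero, each entry has a bounded number of possible values. Given the entries at level $i-1$, the same is true at level $i$, by (8). As $g$ ranges over $\mathcal L$, the number of records is thus at most $\exp(c\sum_i2^{iD})\le\exp(cm^D)$.

Choose one function for each record that occurs. By (8), we obtain a set $\mathcal L_\theta\subset\mathcal L$ of this size such that every $f\in\mathcal L$ has some $g\in\mathcal L_\theta$ with

$$\sup_{w\in S_\theta}|\bar f(\theta,w)-\bar g(\theta,w)|\le c/m.\tag{9}$$

*Step 4: all parameters.* By (F2), the class of all symmetric differences $H_{\theta,w}\triangle H_{\theta',w'}$ has polynomially many traces. Apply (F5) with $\epsilon=1/m$ to a sample of size $cm^3$ from $\rho$. This yields a set $R\subset\Omega$ with $2\le|R|\le cm^3$ such that

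$$H_{\theta,w}\cap R=H_{\theta',w'}\cap R\quad\text{implies}\quad\rho(H_{\theta,w}\triangle H_{\theta',w'})\le1/m.$$

Add the point $(1,0,-C)$ to $R$. Then $H_{\theta,w}\cap R$ is nonempty exactly when $w\in S_\theta$.

By Lemma 3, $\Theta$ splits into at most $(cm^3)^c$ classes on which the collection $\{H_{\theta,w}\cap R:w\in\mathbb R^{d+d'}\}$ is constant. Choose a representative $\theta_0\in\Theta$ of each class, and let $\mathcal L'$ be the union of the sets $\mathcal L_{\theta_0}$. Then $|\mathcal L'|\le\exp(cm^D)$.

If $\theta$ is in the class of $\theta_0$, then every $w\in S_\theta$ has some $w_0\in S_{\theta_0}$ with $\rho(H_{\theta,w}\triangle H_{\theta_0,w_0})\le1/m$. Apply (8) to both $f$ and $g$. It follows that for all $\theta\in\Theta$ and $f\in\mathcal L$, inequality (9) holds for some $g\in\mathcal L'$, with a larger $c$.

The measure $Q_{G,\theta,1}(\cdot|x)$ is concentrated on $\{y:(x,y)\in S_\theta\}$. So (7) gives

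$$\|Q_{G,\theta,f}(\cdot|x)-Q_{G,\theta,g}(\cdot|x)\|\le c/m\quad\text{for all }x\in[-C,C]^d.$$

Replace each $g\in\mathcal L'$ by a step function of order $m$ that is uniformly within $c/m$ of it, and normalize. By (4) and (5), the resulting set $\mathcal F_m$ has the asserted properties. □

**Proof of Theorem 3.** As $G$, $C$ and $k$ vary, Lemmas 2 and 4 give countably many sequences $(\mathcal F_m)_{m\ge1}$. We may take their members nonempty, and we regard them as sets of models with the corresponding generator. Number the sequences as $(\mathcal F_{s,m})_{m\ge1}$, $s=1,2,\dots$, and enumerate all models as $M_1,M_2,\dots$. Define

$$e^{-L(M_i)}=2^{-i-1}+\sum_{s,m\ge1}2^{-s-m-1}\frac{I_{\{M_i\in\mathcal F_{s,m}\}}}{|\mathcal F_{s,m}|}.$$

Then (2) holds.

Let $D=d+q$ in case a) and $D=d+k$ in case b), and let $s$ index the relevant sequence. Then $L(M)\le cm^D$ for all $M\in\mathcal F_{s,m}$, where $c$ may now depend on $\mathcal G$ as well. Theorem 1 with $m=\lceil n^{1/(D+2)}\rceil\le n$ gives

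$$\mathbf E\,\Delta(\hat P_n,P)\le\frac cm+50\sqrt{\frac{cm^D+V(G)\log n}n}+n^{-3}\le c\,n^{-1/(D+2)}.\qquad□$$

### 4.4 Proof of Theorem 4

Put $D=d+k$. After renumbering coordinates, the map

$$\Psi(x,z)=\big(x,\ G^{(1)}(\theta,x,z),\dots,G^{(k)}(\theta,x,z),\ z^{(k+1)},\dots,z^{(q)}\big)$$

is a $C^2$ diffeomorphism on a neighborhood $O\subset(-C,C)^d\times(0,1)^q$ of the given point. Its image contains a closed cube $K_1\times K_2\times K_3\subset\mathbb R^d\times\mathbb R^k\times\mathbb R^{q-k}$. Let $\mu$ be uniform on $K_1$. Let $\chi$ be a smooth probability density supported in the interior of $K_3$, with $\chi=1$ if $q=k$.

Fix a nonzero smooth function $\phi$ supported in $(0,1)^D$ with $\int\phi(x,u)\,du=0$ for all $x$. Divide $K_1\times K_2$ into $m^D$ equal cubes, where $m=\lceil n^{1/(D+2)}\rceil$. Let $\phi_j$ be the copy of $\phi$ on the $j$th cube, with unchanged height. For $\sigma\in\{-1,1\}^{m^D}$ define

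$$f_\sigma(z|x)=1+\frac\eta m\sum_j\sigma_j\,\phi_j(x,u)\,\chi(v)\,|\det\Psi'(x,z)|,\qquad(x,u,v)=\Psi(x,z),$$

on $O$, and $f_\sigma=1$ elsewhere. By a change of variables, $\int f_\sigma(z|x)\,dz=1$. For small $\eta>0$, independent of $m$, the function $f_\sigma$ is at least $1/2$ and is Lipschitz with constant $C$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the $\chi^2$ divergence between the two distributions of $(X,Z)$ is at most $c\eta^2m^{-D-2}\le c\eta^2/n$. For small $\eta$, Pinsker's inequality shows that the two distributions of $\mathcal D_n$ have total variation distance at most $1/2$.

Let $\Lambda_\sigma$ be the distribution of $(X,Y^{(1)},\dots,Y^{(k)})$ under $f_\sigma$, and let $\tilde\Lambda$ be the corresponding distribution under $\mu$ and $\tilde P_n$. Then $2\Delta(\tilde P_n,Q_{G,\theta,f_\sigma})\ge\|\tilde\Lambda-\Lambda_\sigma\|$. The same change of variables gives

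$$\Lambda_\sigma=\Lambda_0+\frac\eta m\sum_j\sigma_j\,\phi_j\cdot(\mu\times\lambda),$$

where $\Lambda_0$ corresponds to $f=1$.

The restriction of $\Lambda_\sigma$ to the $j$th cube depends only on $\sigma_j$. Its two versions are at distance $\delta=c'\eta m^{-D-1}$ in variation norm, with $c'>0$. Averaged over $\sigma$, the expected variation of $\tilde\Lambda-\Lambda_\sigma$ on this cube is therefore at least $\delta/4$ (Assouad's argument). Summing over the $m^D$ cubes proves the theorem. □

### 4.5 Proof of Theorem 5

As in Devroye and Györfi (1990), we choose the unknown parameter at random. By Fubini's theorem it suffices to show, for each $n$, that $\Delta(\tilde P_n,P)=1$ a.s. under this choice.

In a) and b), $P(\cdot|X)$ is the point mass at $Y$, while $\tilde P_n(\cdot|X)$ has only countably many atoms. In these cases it is thus enough to show that the conditional distribution of $Y$ given $(\mathcal D_n,X)$ has no atoms.

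**a)** Let the $\tau_j$ be independent and uniform on $[0,1]$. Condition on $X,X_1,\dots,X_n$, which are a.s. distinct, and on $\tau_{n+1},\tau_{n+2},\dots$. By the Vandermonde determinant, $(Y,Y_1,\dots,Y_n)$ is then an invertible affine image of $(\tau_0,\dots,\tau_n)$. It therefore has a Lebesgue density, and the claim follows.

**b)** Write the points of the Cantor set as $t=\sum_j2e_j(t)3^{-j}$ with $e_j(t)\in\{0,1\}$. Assign distinct positive integers $\iota(v)$ to the finite binary words $v$. For $\theta$ and $x$ in the Cantor set put

$$\psi_j(\theta,x)=e_{\iota(e_1(x),\dots,e_j(x))}(\theta).$$

Each $\psi_j$ is locally constant on a compact set, so it extends to a compactly supported $C^\infty$ function on $\mathbb R^2$. Choose $\epsilon_j>0$ with $\epsilon_{j+1}\le\epsilon_j/3$ and $\epsilon_j\|\psi_j\|_{C^j}\le2^{-j}$. Then $g=\sum_j\epsilon_j\psi_j$ belongs to $C^\infty(\mathbb R^2)$.

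Let $X$ and $\theta$ have independent fair digits, and condition on $X,X_1,\dots,X_n$. Almost surely there is a $j_0$ such that, for $j\ge j_0$, the initial word of length $j$ of $X$ is not an initial word of any $X_i$. The variables $\psi_j(\theta,X)$, $j\ge j_0$, are then independent fair bits. They are independent of $Y_1,\dots,Y_n$ and of the earlier terms of the series for $Y$. Their weighted sum determines them, so it has no atoms.

**c)** Let $Z=\sum_j4^{-j}\zeta_j$ and $\theta=\sum_j4^{-j}\tau_j$, where all $\zeta_j$ and $\tau_j$ are independent fair bits. The $j$th digit of $Y$ in base four is $\tau_j+\zeta_j$.

Let $J$ be the set of positions at which all of $Y_1,\dots,Y_n$ have the digit 1. It is a.s. infinite. Given $\mathcal D_n$, the bits $\tau_j$, $j\in J$, are independent and fair.

Let $B$ be the set of numbers whose $j$th digit lies in $\{\tau_j,\tau_j+1\}$ for all $j$ and differs from 1 for infinitely many $j\in J$. Then $P(B|x)=1$. For a fixed $y$, the event $y\in B$ prescribes the values of infinitely many $\tau_j$ with $j\in J$, so it has conditional probability zero given $\mathcal D_n$. By Fubini's theorem, $\int\tilde P_n(B|x)\,\mu(dx)=0$ a.s. □
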